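# Optimal error bounds for leave-one-out cross validation in high dimensions without strong convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-one-out cross validation (LO) is known to estimate the out-of-sample error of penalized generalized linear models with squared error $O(1/n)$, even when the number of features $p$ is proportional to the sample size $n$. The available bounds of this order assume a lower bound on the curvature of the objective. For $p>n$, they obtain it from a ridge term. We remove this assumption. For every convex penalty, the squared error of LO is $O(1/n)$ whenever the fit satisfies three conditions that can be read off the training data: it is bounded, it does not interpolate, and the loss is curved at a positive fraction of the fitted values. The features need not be Gaussian. We obtain unconditional bounds of this optimal order for the LASSO, group LASSO and nuclear norm penalties in linear, robust and logistic regression, at every fixed penalty level and aspect ratio. For interpolating fits, we show that the mean squared error can be at least of order $n^{-1/2}$. The main step is to prove that the objective grows quadratically around its minimizer with exponentially high probability, whatever the penalty.

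## 1 Introduction

Choosing a regularizer, or a level of regularization, requires an estimate of how the fitted model will perform on new data. When features are as numerous as observations, setting aside a fixed fraction of the sample changes that performance. It is then natural to set aside one observation at a time (Stone, 1974), and to ask how accurate the resulting estimate is.

Let $\mathcal D=\{(y_i,x_i)\}_{i=1}^n$ be independent draws from a distribution $q_1(y\mid x^\top\beta^*)\,q_2(x)$ on $\mathbb R\times\mathbb R^p$. We study the estimate
$$
\hat\beta=\arg\min_{\beta\in\mathbb R^p}F(\beta),\qquad F(\beta)=\sum_{i=1}^n\ell(y_i\mid x_i^\top\beta)+\lambda r(\beta), \tag{1}
$$
with a convex loss $\ell$ and a convex regularizer $r$. Let $\hat\beta_{/i}$ be the same estimate computed without observation $i$. Among several minimizers we always take the one of least norm. Given an error measure $\phi$ and an independent test point $(y_o,x_o)$, the out-of-sample error and its leave-one-out estimate are
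$$
\mathrm{Err}_{\rm out}=\mathbb E\big[\phi(y_o,x_o^\top\hat\beta)\mid\mathcal D\big],\qquad
\mathrm{LO}=\frac1n\sum_{i=1}^n\phi(y_i,x_i^\top\hat\beta_{/i}).
$$

Rahnama Rad, Zhou and Maleki (2020) proved that $\mathbb E(\mathrm{LO}-\mathrm{Err}_{\rm out})^2\le C/n$ when $n/p$ is fixed. They assume that $r$ is twice differentiable and that the Hessians of the leave-one-out and leave-two-out objectives are bounded below. Their constant diverges as this lower bound tends to zero. Zou et al. (2025) obtained the same rate for nonsmooth penalties and convex constraints, with Gaussian features. They require $r=(1-\eta)r_0+\eta\|\beta\|^2$ for a fixed $\eta>0$. Neither result covers the LASSO.

In this paper we prove the $1/n$ rate for arbitrary convex $r$, with no ridge term, no logarithmic loss and no sparsity assumption. The constants do not depend on the penalty. In place of a curvature assumption we use a condition on the single fitted vector $\hat\beta$. We verify this condition for the standard norm penalties, and we show that its non-interpolation part cannot be dropped.

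### 1.1 Notation

The matrix $X\in\mathbb R^{n\times p}$ has rows $x_i^\top$, and $X_I$ consists of the rows indexed by $I\subset[n]=\{1,\dots,n\}$. Dots denote derivatives of $\ell(y\mid z)$ in $z$. We write $\ell_i(\beta)=\ell(y_i\mid x_i^\top\beta)$, define $\dot\ell_i$ and $\ddot\ell_i$ in the same way, and set
$$\psi(\beta)=(\dot\ell_1(\beta),\dots,\dot\ell_n(\beta))^\top .$$
The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The eigenvalues of a symmetric matrix are $\mu_1\le\mu_2\le\cdots$.

Our features have covariance of order one. Rahnama Rad et al. (2020) use covariance of order $1/p$. Multiplying their features by $\sqrt p$ and dividing their coefficients by $\sqrt p$ gives our convention, and changes neither LO nor $\mathrm{Err}_{\rm out}$. Their curvature assumption then asks for a smallest Hessian eigenvalue of order $n$, and the penalty $\lambda\|\beta\|_1$ becomes $\lambda\sqrt p\,\|\beta\|_1$.

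### 1.2 Curvature assumptions in the analysis of LO and its approximations

Strong convexity is also assumed in the most recent general results. Zou, Rahnama Rad and Maleki (2026) bound the error of $k$-fold cross validation for smooth, strongly convex objectives. Bellec (2025, 2026) compares LO with the approximate LO formula of Rahnama Rad and Maleki (2020), for Gaussian features and, in the second paper, any finite-valued strongly convex penalty.

Results without a ridge term concern particular estimators. Homrighausen and McDonald (2014) prove risk consistency of the LASSO tuned by LO in a low-dimensional setting. Patil et al. (2021) prove consistency of LO along the ridge path, including the ridgeless limit. Pintelas (2026) computes the variance of cross validation for unpenalized M-estimators with Gaussian features and $p<n$.

For the LASSO with square loss and Gaussian features, local curvature of the objective was established by Bayati and Montanari (2012), Miolane and Montanari (2021), and Celentano, Montanari and Wei (2023). These arguments show that the number of nearly active coordinates stays below $n$, and then control the corresponding submatrices of $X$. A general convex penalty has no active coordinates. Theorem 2 below gives local curvature for all convex penalties by a different argument.

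## 2 Main results

### 2.1 Our assumptions

Fix a number $\Lambda\ge1$. All statements hold for finite $n$ and $p$.

**Assumption 1.** We have $p\le\Lambda n$. The features have a density $q_2=e^{-V}$ with $V\in C^2(\mathbb R^p)$, and
$$
\nabla^2V\preceq\Lambda\,\mathrm{Id},\qquad \mathbb E\,e^{u^\top x_1}\le e^{\Lambda\|u\|^2/2}\quad\text{for all }u\in\mathbb R^p .
$$

The function $V$ need not be convex. The conditional law $q_1$ and the vector $\beta^*$ are arbitrary.

**Example 1.** The law $N(0,\Sigma)$ satisfies Assumption 1 if the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$. A linear change of variables can be absorbed into the penalty. Hence Theorems 1 and 2 apply to every nonsingular $\Sigma$ once $\|\beta\|$ is replaced by $\|\Sigma^{1/2}\beta\|$.

**Example 2.** Let $x=u+w$, where $u$ is any centered sub-Gaussian vector and $w\sim N(0,s^2\mathrm{Id})$ is independent of $u$. Then $\log q_2(x)+\|x\|^2/(2s^2)$ is the logarithm of a Laplace transform, so it is convex and $\nabla^2V\preceq s^{-2}\mathrm{Id}$. The vector $u$ may be discrete or multimodal, and its coordinates may be dependent.

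**Assumption 2.** The loss is jointly measurable, and $\ell(y\mid\cdot)$ is convex with a $1$-Lipschitz derivative. The penalty $\lambda r:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is nonrandom, proper, lower semicontinuous and convex.

The Lipschitz constant $1$ is a normalization of $F$. The square, logistic, Huber, pseudo-Huber and squared hinge losses are allowed. Since $r$ may be infinite, convex constraints are allowed too.

**Assumption 3.** We have $\mathbb E\exp(\dot\ell(y_1\mid0)^2/\Lambda)\le2$. For some function $\omega$ with $\mathbb E\,\omega(y_1)^8\le\Lambda$,
$$
|\phi(y,0)|\le\omega(y),\qquad|\phi(y,z)-\phi(y,z')|\le\omega(y)\,(1+|z|+|z'|)^\Lambda\,|z-z'| .
$$

The following notion replaces the lower bound on the Hessian.

**Definition 1.** Let $0<\kappa\le1/2$. A vector $\beta$ is *$\kappa$-regular* for the data if:

- **(R1)** $\|\beta\|\le1/\kappa$.
- **(R2)** $\kappa\le\|\psi(\beta)\|/\sqrt n\le1/\kappa$.
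- **(R3)** For at least $\kappa n$ indices $i$, the function $\ell(y_i\mid\cdot)$ is $\kappa$-strongly convex on $[x_i^\top\beta-\kappa,\;x_i^\top\beta+\kappa]$.

We write $\mathcal G_\kappa$ for the event that $\hat\beta$ exists and is $\kappa$-regular.

These conditions involve neither the penalty nor any eigenvalue, and checking them requires no refitting. For the square loss, (R3) always holds, and (R2) says that the mean squared training residual lies between $\kappa^2$ and $\kappa^{-2}$.

### 2.2 Main theorem

**Theorem 1.** Let Assumptions 1, 2 and 3 hold, and fix $\kappa$. There are constants $C,c>0$, depending only on $\Lambda$ and $\kappa$, and an event $\mathcal A$ with $\mathbb P(\mathcal A^c)\le Ce^{-cn}$, such that all $\hat\beta_{/i}$ exist on $\mathcal A\cap\mathcal G_\kappa$ and
$$
\mathbb E\Big[(\mathrm{LO}-\mathrm{Err}_{\rm out})^2\,\mathbf 1_{\mathcal A\cap\mathcal G_\kappa}\Big]\le\frac Cn .
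$$
In particular, for every $t>0$,
$$
\mathbb P\Big(\hat\beta\text{ is }\kappa\text{-regular and }|\mathrm{LO}-\mathrm{Err}_{\rm out}|>\frac t{\sqrt n}\Big)\le\frac C{t^2}+Ce^{-cn}.
$$

The proof is in Appendix C. Nothing is assumed about the probability of $\mathcal G_\kappa$. In the next two corollaries this probability is exponentially close to one, and the indicator can be removed.

**Corollary 1** (Logistic regression on a bounded set). Let Assumptions 1, 2 and 3 hold with $y\in\{0,1\}$ and $\ell(y\mid z)=\log(1+e^z)-yz$. Suppose that $r=+\infty$ outside the ball of radius $\Lambda$. Then
$$\mathbb E(\mathrm{LO}-\mathrm{Err}_{\rm out})^2\le C(\Lambda)/n .$$

Here the penalty is otherwise arbitrary, the link may be misspecified, and the data may be linearly separable.

For the second corollary, let $N$ be one of the normalized norms
$$
\frac{\|\beta\|_1}{\sqrt p},\qquad\sum_G\sqrt{\frac{|G|}p}\,\|\beta_G\|,\qquad\frac{\|\beta\|_*}{\sqrt{p_1}} . \tag{2}
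$$
In the second, the groups $G$ form any partition of $[p]$. In the third, $\beta$ is a $p_1\times p_2$ matrix with $p_1\le p_2$ and $p=p_1p_2$, and $\|\cdot\|_*$ is the nuclear norm.

**Corollary 2** (LASSO, group LASSO and nuclear norm). Let Assumptions 1, 2 and 3 hold, and let $\|\beta^*\|\le\Lambda$. Suppose that $r$ is positively homogeneous, $r(0)=0$, and $\lambda r\ge nN/\Lambda$. Consider either of the following models.

1. $y=x^\top\beta^*+\varepsilon$, where $\varepsilon$ is independent of $x$, has density at most $\Lambda$, and satisfies $\mathbb Ee^{\varepsilon^2/\Lambda}\le2$. The loss is $h(y-z)$, where $h(t)=t^2/2$ or $h(t)=\gamma^2(\sqrt{1+t^2/\gamma^2}-1)$ with $\gamma\in[1/\Lambda,\Lambda]$.
2. The logistic model with the logistic loss.

Then
$$\mathbb E(\mathrm{LO}-\mathrm{Err}_{\rm out})^2\le C(\Lambda)/n .$$

The corollaries are proved in Appendices E and F. Corollary 2 covers the penalty $\lambda\sqrt p\,\|\beta\|_1$ for every fixed $\lambda>0$ and every fixed $n/p\in(0,\infty)$, and $\beta^*$ may be dense. Only a lower bound on $r$ is required. So the sparse fused LASSO, the sparse group LASSO and versions with cone constraints are covered as well.

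The order $1/n$ cannot be improved. If $r$ is the convex indicator of $\{0\}$, the mean squared error equals $\mathrm{Var}[\phi(y_1,0)]/n$.

**Remark 1.** Theorem 1 does not contain the earlier theorems in every respect. Given curvature, Rahnama Rad et al. (2020) need only low moments of the features. They and Zou et al. (2025) also treat Poisson regression, whose loss does not satisfy Assumption 2. Our constants are large, and we have not tried to optimize them.

### 2.3 Curvature of the objective

Theorem 1 rests on the fact that the curvature assumed in earlier work is present, locally, around any regular fit.

**Theorem 2.** Let Assumptions 1 and 2 hold, and fix $\kappa$. There are $\nu,C,c>0$, depending only on $\Lambda$ and $\kappa$, such that the following holds with probability at least $1-Ce^{-cn}$. If $\hat\beta$ exists and is $\kappa$-regular, then
$$
F(\beta)-F(\hat\beta)\ge\nu n\min\big\{\|\beta-\hat\beta\|^2,\ \|\beta-\hat\beta\|\big\}\qquad\text{whenever }\|\beta-\hat\beta\|>1/n . \tag{3}
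$$

The bound holds in all directions at once, including those in the kernel of $X$. The proof, in Appendix D, first treats smooth problems. There the Hessian is $M=X^\top DX+H$, with $D$ diagonal and $H$ the Hessian of the penalty. There are four steps.

1. A change of variables in $X$ shows that, at a regular minimizer, $M$ cannot have *many* small eigenvalues.
2. For a fixed $H$, if $M$ has one very small eigenvalue then it has many small ones. This fails with probability at most $e^{-Kn}$, where $K$ is as large as we wish.
3. A Kac–Rice calculation shows that evaluating $H$ at the minimizer, rather than at a fixed point, costs only a factor $e^{Cn}$. For a general penalty, this replaces a union bound over supports.
4. The first three steps control the minimizer under a random linear perturbation of $F$. Convexity converts this into (3).

Several tools come from earlier work. Step 1 is a change-of-variables inequality of the kind studied by Üstünel and Zakai (2000). It can be viewed as an exponential form of the integration-by-parts identities for $\operatorname{tr}M^{-1}$ in Bellec and Shen (2022). The Kac–Rice method (Azaïs and Wschebor, 2009) is applied to empirical risk minimization by Asgari, Montanari and Saeed (2025), among others. Bellec (2025, 2026) uses a related determinant formula for the law of a Gaussian design given the fit.

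## 3 Connection between interpolation and the accuracy of LO

One might hope that boundedness of the fit is enough for the $1/n$ rate. The next result shows that the lower bound in (R2) cannot be removed.

**Proposition 1.** Let $p=2n$ and $x\sim N(0,\mathrm{Id})$, and let $y$ be the first coordinate of $x$. Take $\phi(y,z)=2\ell(y\mid z)=(y-z)^2$ and
$$r(\beta)=|\beta_1|+\|(\beta_2,\dots,\beta_p)\| .$$
For $0<\lambda\le1$, the fit always satisfies (R1), (R3) and the upper bound in (R2), with $\kappa=1/2$. Nevertheless, there is an absolute constant $c>0$ such that, for all large $n$,
$$
\liminf_{\lambda\downarrow0}\ \mathbb E(\mathrm{LO}-\mathrm{Err}_{\rm out})^2\ge\frac c{\sqrt n}.
$$

The proof is in Appendix G. It shows that the error is of constant size with probability at least of order $n^{-1/2}$. So discarding an exponentially unlikely event does not help.

## 4 Conclusion

A ridge term is not needed for LO to attain its optimal rate in high dimensions. Under our assumptions, the randomness of the design provides the necessary curvature around a regular fit, for any convex penalty. Two questions remain open. We do not know whether Theorem 2 holds for discrete features, such as independent random signs. We also do not know the best dependence on $\kappa$, which would describe how the accuracy of LO deteriorates as the fit approaches interpolation.

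# Supplementary Material

## A Notation

We write $R=\lambda r$. We fix a unit vector $\theta$ with $\beta^*\in\mathbb R\theta$, and set $P=\mathrm{Id}-\theta\theta^\top$. The conditional law of $y=(y_1,\dots,y_n)^\top$ given $X$ depends only on $X\theta$.

Constants depend only on $\Lambda$ and $\kappa$, unless stated otherwise. Unnumbered constants may change from line to line. In proving Theorems 1 and 2 we may assume that $n$ exceeds such a constant, because otherwise we can take $Ce^{-cn}\ge1$.

We use two volume bounds. A Euclidean ball of radius $t$ in $\mathbb R^d$ has volume at most $(t\sqrt{2\pi e/d})^d$. The unit ball and the unit sphere of a $d$-dimensional normed space have $\epsilon$-nets of size at most $(1+2/\epsilon)^d$.

## B Background material on the design

Let $Q(X)=\prod_iq_2(x_i)$ be the density of $X$. Let $S=S(X)$ be the matrix with rows $\nabla V(x_i)^\top$.

**Lemma 1.** Under Assumption 1, the following hold.

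(a) For all $X,Z\in\mathbb R^{n\times p}$,
$$Q(X+Z)\ge Q(X)\exp\big(-\langle S,Z\rangle-\Lambda\|Z\|_F^2/2\big).$$

(b) Let $\mathcal W\subset\mathbb R^{n\times p}$ be a fixed subspace of dimension $d$, and let $X_{\mathcal W}$ be the orthogonal projection of $X$ onto it. The conditional density of $X_{\mathcal W}$ given $X-X_{\mathcal W}$ is at most $(\Lambda/2\pi)^{d/2}$. Consequently, for $d\ge1$,
$$\mathbb P(\|X_{\mathcal W}\|_F\le t)\le(t\sqrt{e\Lambda/d})^d .$$

(c) There are $C_0=C_0(\Lambda)\ge1$ and $c_0>0$ such that the event
$$
\mathcal E=\Big\{\|X\|\le C_0\sqrt n,\quad\|S\|\le C_0\sqrt n,\quad\min_{|I|\ge\kappa n}\|X_I\theta\|\ge c_0\sqrt n\Big\}
$$
has probability at least $1-3e^{-n}$.

*Proof.* Part (a) is Taylor's formula. Integrating it over $Z\in\mathcal W$ gives $\int_{\mathcal W}Q(X+Z)\,dZ\ge(2\pi/\Lambda)^{d/2}Q(X)$, which proves (b).

Integrating (a) over $X$ gives $\mathbb Ee^{-\langle S,Z\rangle}\le e^{\Lambda\|Z\|_F^2/2}$. The same bound holds with $X$ in place of $S$, by assumption. Thus, for unit vectors $a$ and $v$, each of $a^\top Sv$ and $a^\top Xv$ exceeds $t$ with probability at most $e^{-t^2/(2\Lambda)}$. A union bound over $1/4$-nets of the two spheres bounds both operator norms. Finally, by (b), the last condition in $\mathcal E$ fails with probability at most $2^n(c_0\sqrt{e\Lambda/\kappa})^{\kappa n}\le e^{-n}$, if $c_0$ is small. ∎

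## C Proof of Theorem 1

We use Theorem 2, which is proved independently in Appendix D. The plan is to construct a bounded estimator that is stable under deletion of an observation and agrees with (1) on the relevant event.

**Step 1: a localized estimator.** Let $B=2/\kappa$. We may assume that $R$ is finite somewhere on the ball $\{\|\beta\|\le B\}$, since otherwise $\mathcal G_\kappa$ is empty. For $I\subset[n]$ with $|I|\ge n-2$, let $F_I=\sum_{i\in I}\ell_i+R$ on this ball and $F_I=+\infty$ outside it. Let $\bar\beta_I$ be the least-norm minimizer of $F_I$.

Let $\rho(y,z)$ be the largest $t\in[0,\kappa]$ such that $\ell(y\mid\cdot)$ is $\kappa$-strongly convex on $[z-t,z+t]$. This function is $1$-Lipschitz in $z$. Define
$$
s_1(I)=\Big(\frac1n\sum_{i\in I}\dot\ell_i(\bar\beta_I)^2\Big)^{1/2},\qquad s_2(I)=\frac1n\sum_{i\in I}\rho(y_i,x_i^\top\bar\beta_I).
$$
Let $\Delta_I$ be the distance from $(s_1(I),s_2(I))$ to the set $[\kappa,1/\kappa]\times[\kappa^2,\infty)$, and put
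$$
\chi_I=\min\{1,(2-4\Delta_I/\kappa^2)_+\},\qquad\tilde\beta_I=\chi_I\bar\beta_I .
$$
The vector $\tilde\beta_I$ is a symmetric function of the observations in $I$.

Set $\kappa'=\kappa^2/4$. If $\chi_I>0$, then $\kappa/2\le s_1(I)\le2/\kappa$ and $s_2(I)\ge\kappa^2/2$. Since $\rho\le\kappa$, at least $\kappa n/4$ of the values of $\rho$ in $s_2(I)$ are at least $\kappa'$. Hence $\bar\beta_I$ is $\kappa'$-regular for the subsample $I$.

Apply Theorem 2, with parameters $(2\Lambda,\kappa')$, to each of the at most $n^2$ objectives $F_I$. We obtain an event $\mathcal A_0$ with $\mathbb P(\mathcal A_0^c)\le Ce^{-cn}$, on which $\|X\|\le C_0\sqrt n$ and
$$
\chi_I>0,\quad\|\beta-\bar\beta_I\|>2/n\quad\Longrightarrow\quad F_I(\beta)-F_I(\bar\beta_I)\ge cn\|\beta-\bar\beta_I\|^2 . \tag{4}
$$
Here we used that $F_I$ is infinite outside a ball of radius $B$.

**Step 2: stability.** Let $j\in I$ and $I'=I\setminus\{j\}$, with $|I'|\ge n-2$. Put
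$$
d=\|\bar\beta_I-\bar\beta_{I'}\|,\qquad\eta_{I,j}=\frac{1+|\dot\ell_j(\bar\beta_{I'})|}{\sqrt n}.
$$
We have $|\dot\ell_j(\bar\beta_{I'})|\le|\dot\ell(y_j\mid0)|+|x_j^\top\bar\beta_{I'}|$, and $\bar\beta_{I'}$ is bounded and independent of $x_j$. Therefore
$$
\mathbb E\exp(cn\,\eta_{I,j}^2)\le C. \tag{5}
$$

Suppose that $\mathcal A_0$ holds and $\chi_I+\chi_{I'}>0$. By convexity of $\ell_j$,
$$
\big[F_I(\bar\beta_{I'})-F_I(\bar\beta_I)\big]+\big[F_{I'}(\bar\beta_I)-F_{I'}(\bar\beta_{I'})\big]
=\ell_j(\bar\beta_{I'})-\ell_j(\bar\beta_I)\le C_0n\,\eta_{I,j}\,d .
$$
Both brackets are nonnegative. By (4), one of them is at least $cnd^2$ unless $d\le2/n$. So $d\le C\eta_{I,j}$.

Since $\dot\ell$ and $\rho$ are $1$-Lipschitz, we also have $|s_k(I)-s_k(I')|\le C_0d+\eta_{I,j}$ for $k=1,2$. Hence, for a constant $C_*$,
$$
\|\bar\beta_I-\bar\beta_{I'}\|+|\Delta_I-\Delta_{I'}|\le C_*\eta_{I,j}\qquad\text{on }\mathcal A_0\cap\{\chi_I+\chi_{I'}>0\}. \tag{6}
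$$
If $\chi_I=\chi_{I'}=0$, then $\tilde\beta_I=\tilde\beta_{I'}=0$. Thus $\|\tilde\beta_I-\tilde\beta_{I'}\|\le C\eta_{I,j}$ on all of $\mathcal A_0$. Off $\mathcal A_0$ this distance is at most $2B$. With (5), we get
$$
\mathbb E\|\tilde\beta_I-\tilde\beta_{I'}\|^2\le C/n . \tag{7}
$$

**Step 3: the error of LO for the localized estimator.** This step uses the decomposition of Rahnama Rad et al. (2020) and a covariance identity that goes back to Kumar et al. (2013). Write $\tilde\beta$, $\tilde\beta_{/i}$ and $\tilde\beta_{/12}$ for the localized fits on $[n]$, $[n]\setminus\{i\}$ and $[n]\setminus\{1,2\}$. For nonrandom $\beta$, set
$$\mathrm{Err}(\beta)=\mathbb E\phi(y_o,x_o^\top\beta),\qquad h_i(\beta)=\phi(y_i,x_i^\top\beta)-\mathrm{Err}(\beta).$$
For $\|\beta\|,\|\beta'\|\le B$, Assumptions 1 and 3 and Hölder's inequality give
$$
\mathbb E\phi(y_o,x_o^\top\beta)^2\le C,\qquad\mathbb E\big(\phi(y_o,x_o^\top\beta)-\phi(y_o,x_o^\top\beta')\big)^2\le C\|\beta-\beta'\|^2 . \tag{8}
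$$
Define
$$
V_1=\frac1n\sum_ih_i(\tilde\beta_{/i}),\qquad V_2=\frac1n\sum_i\big(\mathrm{Err}(\tilde\beta_{/i})-\mathrm{Err}(\tilde\beta)\big).
$$
By (7) and (8), $\mathbb EV_2^2\le C/n$.

For $i=1,2$, both $h_i(\tilde\beta_{/i})$ and $h_i(\tilde\beta_{/12})$ have mean zero given all observations other than $i$. Moreover, $h_1(\tilde\beta_{/12})$ does not involve observation $2$, and $h_2(\tilde\beta_{/12})$ does not involve observation $1$. Hence
$$
\mathbb E\,h_1(\tilde\beta_{/1})h_2(\tilde\beta_{/2})=\mathbb E\Big[\big(h_1(\tilde\beta_{/1})-h_1(\tilde\beta_{/12})\big)\big(h_2(\tilde\beta_{/2})-h_2(\tilde\beta_{/12})\big)\Big]\le\frac Cn ,
$$
by Cauchy–Schwarz, (8) and (7). The diagonal terms of $\mathbb EV_1^2$ contribute at most $C/n$. Therefore $\mathbb E(V_1+V_2)^2\le C/n$.

**Step 4: removing the localization.** Let
$$\mathcal A=\mathcal A_0\cap\Big\{C_*\max_i\eta_{[n],i}\le\kappa^2/4\Big\}.$$
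By (5), $\mathbb P(\mathcal A^c)\le Ce^{-cn}$.

On $\mathcal G_\kappa$ we have $\bar\beta_{[n]}=\hat\beta$ and $\Delta_{[n]}=0$, so $\tilde\beta=\hat\beta$. On $\mathcal A\cap\mathcal G_\kappa$, inequality (6) gives $\chi_{[n]\setminus\{i\}}=1$ and $\|\bar\beta_{[n]\setminus\{i\}}\|<B$ for every $i$. An interior minimizer of a convex function over a ball is a global minimizer. If it has least norm among the minimizers in the ball, it has least norm among all minimizers. So $\hat\beta_{/i}$ exists and equals $\tilde\beta_{/i}$.

Thus $\mathrm{LO}-\mathrm{Err}_{\rm out}=V_1+V_2$ on $\mathcal A\cap\mathcal G_\kappa$. This proves the first claim, and the second follows from Markov's inequality. ∎

## D Proof of Theorem 2

In Sections D.1–D.4 we assume that $\ell(y\mid\cdot)$ and $R$ are $C^2$, and that $\nabla^2R\succeq\epsilon_0\mathrm{Id}$ for some $\epsilon_0>0$. No constant will depend on $\epsilon_0$ or on the smoothness of $R$. Section D.5 removes these assumptions.

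At a point $\beta$, write
$$
D=\operatorname{diag}(\ddot\ell_i(\beta)),\qquad H=\nabla^2R(\beta),\qquad M=X^\top DX+H,\qquad A=M^{-1}.
$$
Note that $0\preceq D\preceq\mathrm{Id}$. The map $\nabla F$ is a $C^1$ diffeomorphism of $\mathbb R^p$. Its inverse
$$
b(\xi)=\arg\min_\beta\{F(\beta)-\xi^\top\beta\}
$$
has derivative $A(b(\xi))$.

Call $\beta$ *admissible* if $\mathcal E$ holds, $\beta$ satisfies (R1) and (R2), and at least $\kappa n$ diagonal entries of $D$ are at least $\kappa$. On $\mathcal E$, every $\kappa$-regular point is admissible.

### D.1 The Hessian has few small eigenvalues

**Lemma 2.** There are $\tau_0,C_1>0$ such that, for every nonrandom $\xi$ and every $0<t\le\tau_0n$,
$$
\mathbb E\big[\det\big(\mathrm{Id}+tA(b(\xi))\big)\,\mathbf 1\{b(\xi)\text{ is admissible}\}\big]\le e^{C_1t}.
$$

*Proof.* Condition on $y$ and on $X\theta=z$. Then $X$ has density proportional to $Q$ on the affine space $\mathcal X=\{X:X\theta=z\}$, whose direction space is $\mathcal X_0=\{Z:Z\theta=0\}$. On $\mathcal X$ define
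$$
\Phi(X)=\min_\beta\{F(\beta)-\xi^\top\beta\}.
$$
Below, $\beta=b(\xi)$, and $\psi,D,M,A$ are evaluated at $\beta$. By the implicit function theorem, $\beta$ is a $C^1$ function of $X$. Therefore $\Phi$ is $C^2$, with
$$
\nabla\Phi=\psi\beta^\top P,\qquad\nabla^2\Phi[Z,Z]=\|D^{1/2}Z\beta\|^2-(JZ)^\top A(JZ).
$$
Here $J:\mathcal X_0\to\mathbb R^p$ and its adjoint are
$$
JZ=Z^\top\psi+X^\top DZ\beta,\qquad J^*v=(\psi v^\top+DXv\beta^\top)P .
$$
Let $\Omega\subset\mathcal X$ be the set on which $\beta$ is admissible. For $0<s\le\kappa^2/2$, define
$$T(X)=X-s\nabla\Phi(X).$$

*The map $T$ is injective on $\Omega$.* Let $X,X'\in\Omega$. Use the minimizer for $X$ as a competitor for $X'$. The Lipschitz property of $\dot\ell$ and (R1) give
$$
\Phi(X')\le\Phi(X)+\langle\nabla\Phi(X),X'-X\rangle+\tfrac12\kappa^{-2}\|X'-X\|_F^2 .
$$
Adding the same inequality with $X$ and $X'$ exchanged yields
$$\langle\nabla\Phi(X')-\nabla\Phi(X),X'-X\rangle\le\kappa^{-2}\|X'-X\|_F^2 .$$
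Hence $\langle T(X')-T(X),X'-X\rangle\ge\frac12\|X'-X\|_F^2$.

*The Jacobian of $T$ on $\Omega$.* For $v\in\mathbb R^p$ we have $\|DXv\|^2\le\|D^{1/2}Xv\|^2\le v^\top Mv$. The formula for $J^*$, together with (R1) and (R2), gives
$$
\kappa\sqrt n\,\|Pv\|\le\|J^*v\|_F+\kappa^{-1}(v^\top Mv)^{1/2}.
$$
Admissibility also gives $\|D^{1/2}X\theta\|\ge c_0\sqrt{\kappa n}$. Writing $(\theta^\top v)\theta=v-Pv$, we obtain
$$
c_0\sqrt{\kappa n}\,|\theta^\top v|\le(v^\top Mv)^{1/2}+C_0\sqrt n\,\|Pv\| .
$$
Together these imply $n\|v\|^2\le C_2(\|J^*v\|_F^2+v^\top Mv)$ for a constant $C_2$. Equivalently,
$$
A^{1/2}JJ^*A^{1/2}\succeq(n/C_2)A-\mathrm{Id}. \tag{9}
$$

The derivative of $T$ is $T'=T_0+sJ^*AJ$, where $T_0$ is the symmetric operator with $\langle Z,T_0Z\rangle=\|Z\|_F^2-s\|D^{1/2}Z\beta\|^2$. The eigenvalues of $T_0$ lie in $[1-s\kappa^{-2},1]$, and at most $n$ of them differ from $1$. Sylvester's determinant identity, $T_0^{-1}\succeq\mathrm{Id}$ and (9) give
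$$
\begin{aligned}
\det T'&=\det T_0\cdot\det\big(\mathrm{Id}+sA^{1/2}JT_0^{-1}J^*A^{1/2}\big)\\
&\ge(1-s\kappa^{-2})^n\det\big((1-s)\mathrm{Id}+(sn/C_2)A\big)\\
&\ge e^{-Csn}\det\big(\mathrm{Id}+(sn/C_2)A\big).
\end{aligned}
$$

*Change of variables.* On $\Omega$ we have $|\langle S,\nabla\Phi\rangle|\le C_0\kappa^{-2}n$ and $\|\nabla\Phi\|_F^2\le\kappa^{-4}n$. Lemma 1(a) then gives $Q(T(X))\ge e^{-Csn}Q(X)$. Since $T$ is $C^1$ and injective on $\Omega$, the area formula yields
$$
\int_{\mathcal X}Q\ \ge\ \int_\Omega Q(T(X))\det T'(X)\,dX\ \ge\ e^{-Csn}\int_\Omega\det\big(\mathrm{Id}+(sn/C_2)A\big)\,Q(X)\,dX .
$$
Divide by $\int_{\mathcal X}Q$ and average over $(y,z)$. The lemma follows with $t=sn/C_2$ and $\tau_0=\kappa^2/(2C_2)$. ∎

### D.2 A small eigenvalue is not isolated

Set $C_3=16\Lambda+C_0^2+1$. Fix a constant $\tau$ with $0<\tau\le\min\{\tau_0,\kappa/8\}$ and
$$
\log\frac{\kappa}{8\tau}\ge2C_3(C_1+1). \tag{10}
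$$
Call a positive definite matrix $M$ *crowded* if
$$
\prod_{k\ge2}\Big(1+\frac{\tau n}{\mu_k(M)}\Big)\ge e^{(C_1+1)\tau n}.
$$

**Lemma 3.** For every $K\ge1$ there are $\nu_0>0$ and $n_0$, depending only on $(\Lambda,\kappa,K)$, with the following property. Let $n\ge n_0$, and fix a matrix $H\succ0$ and a unit vector $a\in\mathbb R^n$. There is a Borel set $\mathcal B(H,a)\subset\mathbb R^{n\times p}$ such that:

1. $\mathcal B(H,a)$ is invariant under $X\mapsto X+aw^\top$ for every $w\in\mathbb R^p$.
2. $\mathbb P(X\in\mathcal B(H,a))\le e^{-Kn}$.
3. Suppose that $X\notin\mathcal B(H,a)$ and $\|X\|\le C_0\sqrt n$. Let $D$ be any diagonal matrix with entries in $[0,1]$, at least $\kappa n$ of which are at least $\kappa$. Then $M=X^\top DX+H$ is crowded or satisfies $\mu_1(M)\ge\nu_0n$.

*Proof.* We may assume that $\tau n\ge3$. Let $E$ be the span of the eigenvectors of $H$ with eigenvalue at most $\tau n$, and let $m=\dim E$.

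For each $I\subset[n]$ with $|I|\ge\kappa n$, fix an orthogonal projection $\Pi_I$ on $\mathbb R^I$ of rank $|I|-1$ with $\Pi_Ia_I=0$. The matrix $Y_I=\Pi_IX_I$ is unchanged by $X\mapsto X+aw^\top$. We will define an event $\mathcal B_I$ in terms of $Y_I$ alone, with $\mathbb P(\mathcal B_I)\le2^{-n}e^{-Kn}$. The union $\mathcal B(H,a)$ of these events then has properties 1 and 2.

For property 3 we use the set $I=\{i:D_{ii}\ge\tau\}$, which has at least $\kappa n$ elements. For this set,
$$
\tau\|X_Iv\|^2\le v^\top X^\top DXv\le\|X_Iv\|^2+\tau C_0^2n\|v\|^2 . \tag{11}
$$

*Case 1: $|I|\ge m+\tau n$.* We use the net argument for tall random matrices (see Litvak et al., 2005). For $\epsilon\in(0,1)$, fix an $\epsilon$-net of the unit sphere of $E$ of size at most $(3/\epsilon)^m$. Let $\mathcal B_I$ be the event that $\|Y_Iv\|\le2C_0\epsilon\sqrt n$ for some $v$ in the net.

For fixed $v$, the number $\|Y_Iv\|$ is the norm of the projection of $X$ onto a subspace of dimension $|I|-1\ge\kappa n/2$. By Lemma 1(b),
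$$
\mathbb P(\mathcal B_I)\le(3/\epsilon)^m(C\epsilon)^{|I|-1}\le(3C)^n\epsilon^{\tau n/2}.
$$
Choose $\epsilon=\epsilon(\Lambda,\kappa,K)$ so that this is at most $2^{-n}e^{-Kn}$.

In the setting of property 3, we then have $\|X_Iv\|\ge C_0\epsilon\sqrt n\,\|v\|$ for all $v\in E$. Write a unit vector of $\mathbb R^p$ as $v=v_1+v_2$, with $v_1\in E$ and $v_2\perp E$.

- If $\|v_2\|\ge\epsilon/4$, then $v^\top Hv\ge\tau\epsilon^2n/16$.
- Otherwise $\|v_1\|\ge1/2$, so $\|X_Iv\|\ge C_0\epsilon\sqrt n/4$, and (11) gives $v^\top Mv\ge\tau\epsilon^2n/16$.

Hence $\mu_1(M)\ge\nu_0n$ with $\nu_0=\tau\epsilon^2/16$.

*Case 2: $|I|<m+\tau n$.* Now $m\ge\kappa n/2$. Let $\mathcal B_I$ be the event that, for some integer $k\in[\tau n,\kappa n/4]$, the space $E$ contains no $k$-dimensional subspace on which
$$
\|Y_Iv\|^2\le16\Lambda k\|v\|^2 . \tag{12}
$$
To bound its probability, fix $k$ and a subset $I'\subset I$ of size $\min\{|I|,m-2k\}$. Then $|I\setminus I'|\le3k$. Condition on $X_{I'}$, and choose a subspace $E'\subset E\cap\ker X_{I'}$ of dimension $2k$.

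Let $g$ be an independent standard Gaussian vector in $E'$, and let $P_{E'}$ be the projection onto $E'$. For $i\notin I'$, the sub-Gaussian bound gives
$$
\mathbb E\exp\frac{\|P_{E'}x_i\|^2}{4\Lambda}=\mathbb E\exp\frac{g^\top x_i}{\sqrt{2\Lambda}}\le\mathbb Ee^{\|g\|^2/4}=2^k .
$$
The trace of the quadratic form $\|X_Iv\|^2$ on $E'$ equals $\sum_{i\in I\setminus I'}\|P_{E'}x_i\|^2$. It therefore exceeds $16\Lambda k^2$ with probability at most $2^{3k^2}e^{-4k^2}\le e^{-k^2}$. When it does not, the $k$ smallest of the $2k$ eigenvalues of this form are at most $16\Lambda k$, and (12) holds on the span of their eigenvectors. Thus
$$\mathbb P(\mathcal B_I)\le ne^{-\tau^2n^2}\le2^{-n}e^{-Kn}\qquad\text{for }n\ge n_0 .$$

In the setting of property 3, intersect the subspace in (12) with $\{v:X_Iv=Y_Iv\}$, which has codimension at most one. By (11) and the Courant–Fischer theorem,
$$
\mu_{k-1}(M)\le16\Lambda k+\tau C_0^2n+\tau n\le C_3k\qquad\text{for all integers }k\in[\tau n,\kappa n/4].
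$$
Using $\log(1+u)\ge u/2$ on $[0,1]$, and then (10), we get
$$
\sum_{k\ge2}\log\Big(1+\frac{\tau n}{\mu_k(M)}\Big)\ge\frac{\tau n}{2C_3}\sum_{\tau n\le k\le\kappa n/4}\frac1k\ge\frac{\tau n}{2C_3}\log\frac\kappa{8\tau}\ge(C_1+1)\tau n .
$$
So $M$ is crowded. ∎

### D.3 The Hessian at a randomly perturbed minimizer

For $\nu_0>0$, define
$$
\Gamma(\xi)=\|A(b(\xi))\|\cdot\mathbf 1\big\{\|\xi\|\le n,\ \ b(\xi)\text{ is admissible},\ \ \mu_1(M(b(\xi)))<\nu_0n\big\}.
$$

**Lemma 4.** There is a constant $\nu_0>0$ such that the following holds for large $n$. If $g\sim N(0,\mathrm{Id}_p)$ is independent of the data, then
$$
\mathbb E\,\Gamma(\sigma g)\le e^{C_1}\quad\text{for all }\sigma\ge0,\qquad\mathbb E\,\Gamma(\sigma g)\le2e^{-\tau n}\quad\text{for all }\sigma\ge e^{-2n}.
$$

*Proof.* The first bound follows from Lemma 2 with $t=1$, because $\|A\|\le\det(\mathrm{Id}+A)$.

For the second, take $\nu_0$ from Lemma 3, with a constant $K$ chosen at the end. If $M$ is crowded, then $\|A\|\le e^{-(C_1+1)\tau n}\det(\mathrm{Id}+\tau nA)$. By Lemma 2, this case contributes at most $e^{-\tau n}$ to $\mathbb E\,\Gamma(\sigma g)$.

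Call $\beta$ *exceptional* if it is admissible, $\|\nabla F(\beta)\|\le n$, $\mu_1(M)<\nu_0n$, and $M$ is not crowded. Let $\varphi_\sigma$ be the density of $\sigma g$. For fixed data, substitute $\xi=\nabla F(\beta)$. By Fubini's theorem, the remaining contribution is
$$
\int_{\mathbb R^p}\mathbb E\Big[\varphi_\sigma(\nabla F(\beta))\,\|A\|\det M\ \mathbf 1\{\beta\text{ is exceptional}\}\Big]\,d\beta . \tag{13}
$$

*The determinant.* Since $\nabla R=\nabla F-X^\top\psi$, every exceptional point belongs to the nonrandom set
$$
U=\{\beta:\|\beta\|\le1/\kappa,\ \ \|\nabla R(\beta)\|\le(1+C_0/\kappa)n\}.
$$
At an exceptional point,
$$
\|A\|\det M=\prod_{k\ge2}\mu_k(M)\le\det(M+\mathrm{Id})\le\det\big(\nabla^2R(\beta)+2C_0^2n\,\mathrm{Id}\big).
$$
The last expression is the Jacobian of the injective map $\beta\mapsto\nabla R(\beta)+2C_0^2n\beta$. This map sends $U$ into a ball of radius $Cn$. Using $(n/p)^p\le e^n$, we obtain
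$$
\int_U\det\big(\nabla^2R(\beta)+2C_0^2n\,\mathrm{Id}\big)\,d\beta\le\big(Cn\sqrt{2\pi e/p}\big)^p\le e^{Cn}n^{p/2}. \tag{14}
$$

*The density factor.* Fix $\beta\in U$. Then $H=\nabla^2R(\beta)$ is nonrandom. Take a $1/2$-net of the unit sphere of $\mathbb R^n$ with at most $5^n$ points. If $\beta$ is exceptional, then by (R2) and Lemma 3 some point $a$ of the net satisfies
$$
a^\top\psi(\beta)\ge\kappa\sqrt n/2\qquad\text{and}\qquad X\in\mathcal B(H,a). \tag{15}
$$

Fix $a$ in the net. Let $W=\{\beta,\theta\}^\perp$ and $d=\dim W\ge p-2$. Write $X=X_0+aw^\top$, where $aw^\top$ is the orthogonal projection of $X$ onto $\{au^\top:u\in W\}$.

Since $X\theta=X_0\theta$, the vectors $y$ and $w$ are conditionally independent given $X_0$. By Lemma 1(b), the density of $w$ given $(X_0,y)$ is therefore at most $(\Lambda/2\pi)^{d/2}$.

Since $X\beta=X_0\beta$, the vector $\psi=\psi(\beta)$ is a function of $(X_0,y)$. By the invariance of $\mathcal B(H,a)$, the event (15) is also determined by $(X_0,y)$. Moreover,
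$$
\nabla F(\beta)=X_0^\top\psi+\nabla R(\beta)+(a^\top\psi)\,w .
$$
The integral of $\varphi_\sigma$ over any translate of $W$ is at most $(2\pi\sigma^2)^{-(p-d)/2}\le e^{4n}$. So, on the event (15),
$$
\mathbb E\big[\varphi_\sigma(\nabla F(\beta))\mid X_0,y\big]\le\Big(\frac\Lambda{2\pi}\Big)^{d/2}\Big(\frac2{\kappa\sqrt n}\Big)^de^{4n}\le e^{Cn}n^{-p/2}.
$$
The event (15) has probability at most $e^{-Kn}$. Summing over the net gives
$$
\mathbb E\big[\varphi_\sigma(\nabla F(\beta))\,\mathbf 1\{\beta\text{ is exceptional}\}\big]\le5^ne^{Cn}n^{-p/2}e^{-Kn}. \tag{16}
$$

By (14) and (16), the integral (13) is at most $e^{(C-K)n}$, where $C$ does not depend on $K$. Take $K=C+1$. ∎

### D.4 Quadratic growth for smooth problems

We now use Lemmas 1–4, including the definitions of $\mathcal E$ and $\Gamma$, with $\kappa/2$ in place of $\kappa$.

Let $\varrho=\kappa^2/(4C_0)$. On $\mathcal E$, every point within distance $\varrho$ of a $\kappa$-regular point is $(\kappa/2)$-regular, and hence admissible. Indeed, the vector of fitted values and the vector $\psi$ each move by at most $\kappa^2\sqrt n/4$. In particular, at most $\kappa^2n/4$ fitted values move by more than $\kappa/2$.

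Choose $C_4\ge1$ with $\mathbb P(\|g\|>C_4\sqrt n)\le e^{-n}$, and let $C_5=C_4(1+1/\nu_0)$. Let $\mathcal S$ be the set of integer powers of two in $[e^{-n},\ \varrho\sqrt n/(2C_5)]$. It has at most $Cn$ elements. For $\sigma\in\mathcal S$, call $g$ *good for $\sigma$* if
$$
\|g\|\le C_4\sqrt n\qquad\text{and}\qquad\int_0^1\Gamma(u\sigma g)\,du\le\frac1n .
$$
Splitting the integral at $u=e^{-n}$ and applying Lemma 4 bounds its mean by $e^{C_1-n}+2e^{-\tau n}$. Thus $g$ fails to be good with joint probability at most $Cne^{-\tau n}$. By Markov's inequality and a union bound, there is an event of probability at least $1-Cn^2e^{-\tau n/2}$, determined by the data, on which $\mathcal E$ holds and
$$
\mathbb P(g\text{ is not good for }\sigma\mid\mathcal D)\le e^{-\tau n/2}\qquad\text{for all }\sigma\in\mathcal S. \tag{17}
$$

Fix data in this event for which $\hat\beta=b(0)$ is $\kappa$-regular. Let $g$ be good for $\sigma\in\mathcal S$, so that $\|\sigma g\|\le n$. While the path $u\mapsto b(u\sigma g)$, $0\le u\le1$, stays within distance $\varrho$ of $\hat\beta$, its speed is at most
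$$
\Big(\frac1{\nu_0n}+\Gamma(u\sigma g)\Big)C_4\sigma\sqrt n .
$$
Its length up to the first exit from this ball is therefore at most $C_5\sigma/\sqrt n\le\varrho/2$. So it never exits, and
$$
\|b(\sigma g)-\hat\beta\|\le C_5\sigma/\sqrt n . \tag{18}
$$

Let $v$ be any unit vector, and let $c_1=\sqrt\tau/2$. For large $n$, we have $\mathbb P(g^\top v\ge c_1\sqrt n)>e^{-\tau n/2}$. By (17), for each $\sigma\in\mathcal S$ there is a good $g$ with $g^\top v\ge c_1\sqrt n$. The gradient of $F$ at $b=b(\sigma g)$ is $\sigma g$. Convexity and (18) give, for every $d>0$,
$$
F(\hat\beta+dv)\ge F(b)+\sigma g^\top(\hat\beta+dv-b)\ge F(\hat\beta)+c_1\sigma d\sqrt n-C_4C_5\sigma^2 .
$$
For $1/n<d\le\varrho$, put $\sigma_*=c_1d\sqrt n/(2C_4C_5)$. For large $n$, the interval $[\sigma_*/2,\sigma_*]$ contains an element of $\mathcal S$. With this choice of $\sigma$,
$$
F(\hat\beta+dv)-F(\hat\beta)\ge\frac{c_1^2}{8C_4C_5}\,nd^2 .
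$$
For $d>\varrho$, convexity along the ray gives the same bound with $\varrho d$ in place of $d^2$. This proves Theorem 2 for smooth problems, with $\nu=c_1^2\varrho/(8C_4C_5)$.

### D.5 General losses and penalties

We use the following observation twice. Consider nonrandom losses and penalties, indexed by $k$, for which Theorem 2 is known with constants independent of $k$. Denote their objectives by $F_k$ and their minimizers by $\hat\beta_k$. Suppose that, for every data set in $\mathcal G_\kappa$:

- $F_k\to F$ pointwise and $\min F_k\to\min F$;
- $\hat\beta_k\to\hat\beta$;
- $\hat\beta_k$ is $(\kappa/2)$-regular for the $k$th loss, for all large $k$.

Then Theorem 2 holds for $F$. Indeed, by the reverse Fatou lemma, the conclusion of Theorem 2 at level $\kappa/2$ holds for infinitely many $k$ with probability at least $1-Ce^{-cn}$. Inequality (3) passes to the limit along these $k$. Here $n$ and $p$ stay fixed.

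*First, let $R=R_0+\epsilon_0\|\cdot\|^2$*, with $R_0$ proper, lower semicontinuous and convex. The Moreau envelopes
$$R_0^{(k)}(\beta)=\min_u\Big\{R_0(u)+\frac k2\|u-\beta\|^2\Big\}$$
increase to $R_0$ and have $k$-Lipschitz gradients. Let $F^{(k)}$ be $F$ with $R_0$ replaced by $R_0^{(k)}$. Convolve $R_0^{(k)}$ and $\ell(y\mid\cdot)$ with smooth symmetric probability densities supported in balls of radius $1/k$. This gives a problem $F_k$ to which Section D.4 applies, and
$$
F^{(k)}\le F_k\le F^{(k)}+(n+1)/k .
$$
Hence $F_k\to F$ pointwise and $\limsup_k\min F_k\le\min F$. The minimizers $\hat\beta_k$ are bounded, because $F^{(1)}$ is coercive. Along any subsequence on which $\hat\beta_k\to\beta'$, we have $F^{(j)}(\beta')\le\liminf_k\min F_k$ for every $j$. Letting $j\to\infty$ shows that $\beta'$ is the unique minimizer $\hat\beta$, and that $\min F_k\to\min F$.

The smoothing changes $\dot\ell$ by at most $1/k$, and it shortens intervals of strong convexity by at most $1/k$ at each end. So $\hat\beta_k$ is eventually $(\kappa/2)$-regular. The observation applies, and the resulting constants do not depend on $\epsilon_0$.

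*Second, let $R$ be arbitrary*, and take $F_k=F+\|\cdot\|^2/k$. These problems are covered by the first case. Comparison with $\hat\beta$ gives $\|\hat\beta_k\|\le\|\hat\beta\|$ and $\min F\le F(\hat\beta_k)\le\min F_k\le\min F+\|\hat\beta\|^2/k$. By lower semicontinuity, $\hat\beta_k$ converges to the least-norm minimizer $\hat\beta$. It is therefore eventually $(\kappa/2)$-regular, and the observation applies again. ∎

## E Proof of Corollary 1

We first record how to remove the indicator from Theorem 1. For fixed $\beta$, Assumptions 1 and 3 give $\mathbb E\phi(y_o,x_o^\top\beta)^4\le C(1+\|\beta\|)^{4\Lambda+4}$. Suppose that all the fits exist. Since $\hat\beta_{/i}$ is independent of observation $i$, Theorem 1, Jensen's inequality and Cauchy–Schwarz yield
$$
\mathbb E(\mathrm{LO}-\mathrm{Err}_{\rm out})^2\le\frac Cn+C\Big(\mathbb E\big(1+\|\hat\beta\|+\|\hat\beta_{/1}\|\big)^{4\Lambda+4}\Big)^{1/2}\big(\mathbb P(\mathcal G_\kappa^c)+e^{-cn}\big)^{1/2}. \tag{19}
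$$

In Corollary 1 all fits exist and have norm at most $\Lambda$. If $\|X\|\le C_0\sqrt n$, at least half of the fitted values satisfy $|x_i^\top\hat\beta|\le2C_0\Lambda$. On a bounded interval, both $|\dot\ell|$ and $\ddot\ell$ are bounded below by a positive constant, and $|\dot\ell|\le1$ everywhere. Hence $\hat\beta$ is $\kappa$-regular for some $\kappa=\kappa(\Lambda)$, and $\mathbb P(\mathcal G_\kappa^c)\le3e^{-n}$. Now apply (19). ∎

## F Proof of Corollary 2

Constants in this section depend only on $\Lambda$. The losses are nonnegative and $\|\beta\|\le\sqrt p\,N(\beta)$. So all fits exist, and their norms are at most $\Lambda\sqrt p\,F(0)/n$. The moment in (19) is therefore polynomial in $n$. It remains to prove that $\mathbb P(\mathcal G_\kappa^c)\le Ce^{-cn}$ for some $\kappa=\kappa(\Lambda)$.

**Lemma 5.** Let $\alpha\in(0,1)$ and $B\ge1$, and let $f(y,z)\ge0$ be $1$-Lipschitz in $z$. Let $\mathcal T$ be a nonrandom subset of the ball of radius $B$ such that
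$$\mathbb P\big(f(y_1,x_1^\top u)\ge\alpha\big)\ge\alpha\qquad\text{for all }u\in\mathcal T .$$
There is $\epsilon=\epsilon(\alpha,B,\Lambda)>0$ such that, with probability at least $1-4e^{-\alpha^2n/4}$,
$$
\frac1n\sum_if(y_i,x_i^\top u)\ge\frac{\alpha^2}4\qquad\text{for all }u\in\mathcal T\text{ with }N(u)\le B\epsilon .
$$

*Proof.* We first show that, for $\epsilon<1$, the set $\{\|u\|\le1,\ N(u)\le\epsilon\}$ can be covered by $(9/\epsilon)^{2\epsilon p}$ balls of radius $3\sqrt\epsilon$.

For the group norm, which includes the $\ell_1$ norm, keep the groups with $\|u_G\|>\sqrt{|G|/p}$. They contain at most $\epsilon p$ coordinates, and the discarded part has squared norm at most $\epsilon$. There are at most $(e/\epsilon)^{\epsilon p}$ supports of this size. The unit ball on each support has a $\sqrt\epsilon$-net of size at most $(3/\sqrt\epsilon)^{\epsilon p}$.

For the nuclear norm, keep the singular values larger than $p_1^{-1/2}$. There are at most $k=\lfloor\epsilon p_1\rfloor$ of them, and the discarded part has squared Frobenius norm at most $\epsilon$. As in Candès and Plan (2011), we cover factors separately. The retained part is $U_1U_2$, with $U_1\in\mathbb R^{p_1\times k}$, $\|U_1\|\le1$ and $\|U_2\|_F\le1$. Taking $\sqrt\epsilon$-nets of these two unit balls gives at most $(3/\sqrt\epsilon)^{2\epsilon p}$ products, one of which is within $2\sqrt\epsilon$ of $U_1U_2$. This proves the covering bound.

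Consequently, $\{u\in\mathcal T:N(u)\le B\epsilon\}$ contains a $6B\sqrt\epsilon$-net of itself of size at most $(9/\epsilon)^{2\epsilon p}$. By Hoeffding's inequality, the average of $f$ at a given net point is at least $\alpha^2/2$, except with probability $e^{-\alpha^2n/2}$. If $\|X\|\le C_0\sqrt n$, passing to the nearest net point changes the average by at most $6BC_0\sqrt\epsilon$. Choose $\epsilon$ so that this is at most $\alpha^2/4$ and the net has at most $e^{\alpha^2n/4}$ points. ∎

We work on the event $\{\|X\|\le C_0\sqrt n,\ \|y\|^2\le Cn\}$, intersected with the events from the applications of Lemma 5 below. Its probability is at least $1-Ce^{-cn}$. On it, $F(\hat\beta)\le F(0)\le Cn$.

*Condition (R1).* Take $f(y,z)=|z|$ in the linear model, and $f(y,z)=((1-2y)z)_+$ in the logistic model. In both cases $f(y,z)\le C(\ell(y\mid z)+1+|y|)$. Therefore
$$
N(\hat\beta)\le C,\qquad\frac1n\sum_if(y_i,x_i^\top\hat\beta)\le C. \tag{20}
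$$
For a unit vector $u$, Lemma 1(b) gives $\mathbb P(|x_1^\top u|\ge c)\ge3/4$. Also $\mathbb P(|x_1^\top\beta^*|\le C)\ge3/4$. On the latter event, each label of the logistic model has conditional probability at least $c$. So Lemma 5 applies to the unit sphere, with some constants $\alpha$ and $\epsilon$.

If $\hat\beta\ne0$, let $u=\hat\beta/\|\hat\beta\|$. If $N(u)>\epsilon$, the first bound in (20) gives $\|\hat\beta\|\le C/\epsilon$. Otherwise, Lemma 5, the positive homogeneity of $f$ and the second bound in (20) give $\|\hat\beta\|\le4C/\alpha^2$. Hence $\|\hat\beta\|\le B$ for a constant $B\ge1$.

*Condition (R3) and the upper bound in (R2).* We now have $\|y\|+\|X\hat\beta\|\le C\sqrt n$. This gives $\|\psi(\hat\beta)\|\le C\sqrt n$. It also shows that at least half of the pairs $(y_i,x_i^\top\hat\beta)$ lie in a fixed bounded set. On bounded sets $\ddot\ell\ge c$, which gives (R3). For the logistic loss we also have $|\dot\ell|\ge c$ there, so (R2) holds in full.

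*The lower bound in (R2) for the linear model.* Apply Lemma 5 to $f(y,z)=|h'(y-z)|$ on the ball of radius $B$, and call the resulting constants $\alpha'$ and $\epsilon'$. The hypothesis holds because $y_1-x_1^\top u$ has density at most $\Lambda$ for every $u$. If $N(\hat\beta)\le B\epsilon'$, then
$$
\frac{\|\psi(\hat\beta)\|}{\sqrt n}\ge\frac1n\sum_i|\dot\ell_i(\hat\beta)|\ge\frac{\alpha'^2}4 .
$$
Suppose instead that $N(\hat\beta)>B\epsilon'$. By homogeneity of $R$, the function $t\mapsto F(t\hat\beta)$ is differentiable for $t>0$, and its derivative vanishes at $t=1$. Therefore
$$
\frac{nB\epsilon'}\Lambda\le R(\hat\beta)=-\psi(\hat\beta)^\top X\hat\beta\le C_0B\sqrt n\,\|\psi(\hat\beta)\| .
$$
In both cases $\|\psi(\hat\beta)\|\ge c\sqrt n$. So $\hat\beta$ is $\kappa$-regular for some $\kappa=\kappa(\Lambda)$, and (19) completes the proof. ∎

## G Proof of Proposition 1

Comparison with $\beta^*=(1,0,\dots,0)^\top$ gives $\frac12\|y-X\hat\beta\|^2+\lambda r(\hat\beta)\le\lambda$. Hence $\|\hat\beta\|\le r(\hat\beta)\le1$ and $\|\psi(\hat\beta)\|^2\le2\lambda$. Condition (R3) always holds for the square loss. This proves the first claim.

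Write $X=[\,y\ \ G\,]$, where $G$ is an $n\times(2n-1)$ standard Gaussian matrix independent of $y$. Set
$$W=(GG^\top)^{-1},\qquad T=y^\top Wy .$$
Comparison with any interpolator shows that, as $\lambda\downarrow0$, every limit point of $\hat\beta$ minimizes $r$ subject to $X\beta=y$. For a given $\beta_1$, the minimum of $r$ under this constraint is $|\beta_1|+|1-\beta_1|\sqrt T$. So $\hat\beta\to\beta^*$ if $T>1$, and $\hat\beta\to(0,G^\top Wy)$ if $T<1$.

The same statement holds for $\hat\beta_{/i}$, with the statistic $T_i$ computed without row $i$. Block inversion gives
$$
T-T_i=W_{ii}e_i^2,\qquad e_i=(Wy)_i/W_{ii},
$$
and shows that $y_i-x_i^\top\hat\beta_{/i}\to e_i$ when $T_i<1$. On $\{T>1\}$ we therefore have $\mathrm{Err}_{\rm out}\to0$, while
$$
\liminf_{\lambda\downarrow0}\mathrm{LO}\ge\frac1n\sum_ie_i^2\,\mathbf 1\{W_{ii}e_i^2>T-1\}\ge\frac1n\sum_ie_i^2-\frac{T-1}{\min_iW_{ii}} .
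$$

The singular values of $G$ lie within $\sqrt n+t$ of $\sqrt{2n-1}$ with probability at least $1-2e^{-t^2/2}$. For large $n$, the eigenvalues of $W$ thus lie in $[1/(9n),16/n]$ with probability at least $1-2e^{-cn}$. On that event,
$$
\frac1n\sum_ie_i^2\ge\frac n{256}\|Wy\|^2\ge\frac T{2304}.
$$
If in addition $1<T<1+c'/n$, with $9c'=1/4608$, then $\liminf_{\lambda\downarrow0}(\mathrm{LO}-\mathrm{Err}_{\rm out})\ge1/4608$.

By rotational invariance, $\|y\|^2/T$ is independent of $y$ and has the law of $1/W_{11}$, which is $\chi^2_n$. So $T/(1+T)$ has the $\mathrm{Beta}(n/2,n/2)$ distribution, whose density is at least $c\sqrt n$ on $[1/2,1/2+1/n]$. It follows that $\mathbb P(1<T<1+c'/n)\ge c/\sqrt n$. Subtracting the exponentially small probability above and applying Fatou's lemma completes the proof. ∎
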